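# Comparison-Based Learning with and without Rank Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the task of identifying a user's target by asking her which of two objects is closer to it. Karbasi, Ioannidis and Massoulié proved that $4c^6(1+H(\mu))$ comparisons suffice on average, where $H(\mu)$ is the entropy of the target distribution and $c$ is its doubling constant. We give a one-lemma proof of a stronger guarantee: $c^4H(\mu)$ comparisons, each selected in linear time from rank information alone. It uses no nets, and shows that every answer removes a fixed fraction of the mass of a small neighbourhood of the remaining candidates. We also give a short proof for the original rank-net algorithm, improving its bound to $4c^5(1+H(\mu))$.

## 1. Introduction

A user has an object of a database in mind but cannot describe it. When shown two objects, however, she can say which is more like her target. The database must choose such pairs so as to identify the target after few answers.

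In the formal model, the $n$ objects form a metric space and the target is drawn from a prior $\mu$. The distances are hidden, and the database knows only how each object ranks the others by proximity. The main theorem of Karbasi, Ioannidis and Massoulié (2012a) states that their algorithm, RankNetSearch, finds the target with $4c^6(1+H(\mu))$ queries in expectation, and selects each query in time $O\big(n(\log n+c^6)\log c\big)$.

Their proof rests on four lemmas, which construct a net from ranks, bound its size, bound the mass of its Voronoi balls, and control a search for its resolution. This machinery addresses one difficulty. The doubling condition concerns balls, while the set of candidates consistent with the answers need not be a ball. RankNetSearch therefore asks a batch of queries that confines the target to a ball of half the mass, and then starts afresh.

This paper makes two contributions. First, we remove the difficulty directly. We thicken the candidate set by a tenth of its diameter and track the mass of the resulting *halo*. One comparison between two far-apart candidates removes a whole ball from the halo, and with it a $c^{-4}$ fraction of the mass. This single step yields $c^4H(\mu)$ queries and $O(n)$ time per query, with no net, packing bound or parameter search.

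Second, since the original theorem names a particular algorithm, we also prove it for RankNetSearch, unmodified. Here we keep the original outline, but replace both of its case analyses by direct inclusions of balls, and save a factor of $c$. The two proofs are independent, and neither relies on a cited result.

Section 2 reviews earlier work, and Section 3 fixes the model and states the theorem to be proved. Section 4 presents the halo argument, and Section 5 treats rank nets. Complete proofs appear in the appendices.

## 2. Related Work

Comparison oracles for similarity search go back to Goyal *et al.* (2008), whose prior-free setting was developed by Lifshits and Zhang (2009) and Tschopp *et al.* (2011). Karbasi *et al.* (2011) introduced the prior and obtained $O\big(c^3H(\mu)\max_x\log\frac1{\mu(x)}\big)$ queries. Rank nets eliminated the last factor. Other entropy bounds based on nets are due to Karbasi *et al.* (2012b) and, with the algorithm Worcs-I, to Kazemi *et al.* (2018). Those nets are built from actual distances, which are unavailable here.

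Our geometric tools are standard in nearest neighbour search under bounded growth (Karger and Ruhl, 2002; Clarkson, 2006). Enlarging a set so that it contains small balls around its points is the first step of the usual volume argument. Charging progress to a ball around a distant point appears in the depth bound for cover trees (Beygelzimer *et al.*, 2006). Splitting a set according to the nearer of two pivots appears in Uhlmann (1991). Haghiri *et al.* (2017) analysed it for random pivots, assuming bounded growth inside every cell that can arise.

The closest work is that of Kazemi *et al.* (2018). The query rule of Section 4 is theirs: up to the handling of ties, it is Worcs-II-Rank for an oracle that never abstains. We also follow their plan of showing that each answer discards a ball around one of the queried objects. They track the mass of the candidate set itself, and obtain $O(1+c_{\rm strong}^2H(\mu))$ queries, where $c_{\rm strong}$ is the largest doubling constant of a restriction of $\mu$ to *any subset*.

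That bound does not imply the rank-net theorem. For example, the uniform prior on the points $0,1,\dots,2k$ of a line has $c\le3$, while the subset $\{0,k+1,\dots,2k\}$ shows that $c_{\rm strong}\ge k+1$. Our addition is the halo, which makes the argument work with the ordinary doubling constant. We have not found this potential in earlier work.

## 3. Definitions and Preliminaries

### 3.1. Search through Comparisons

Let $(\mathcal N,d)$ be a metric space of $n\ge2$ objects, and let the target $t$ be drawn from a distribution $\mu$ on $\mathcal N$. Objects of mass zero are never targets, so we delete them and assume that $\mu$ is positive everywhere.[^1]

**Comparison Oracle.** For $x,y,z\in\mathcal N$, set $\mathcal O_z(x,y)=+1$ if $d(x,z)<d(y,z)$, and $\mathcal O_z(x,y)=-1$ otherwise. A *query* $(x,y)$ reveals $\mathcal O_t(x,y)$. The *version space* is the set of objects consistent with all answers so far.

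**Prior Knowledge and Performance Metrics.** As in Karbasi *et al.* (2012a), an algorithm may use $\mu$ and, for every $z$, a table of the objects sorted by distance from $z$, with ties grouped and ranks stored. Any value $\mathcal O_z(x,y)$ with $z$ known can thus be read in $O(1)$ time. For RankNetSearch the tables also hold cumulative masses, which the binary search in the original analysis needs as well. We count the expected number of queries and the time spent selecting each one.

### 3.2. The Entropy Bound

Write $B_x(r)=\{z\in\mathcal N:d(x,z)\le r\}$. Balls are always taken in all of $\mathcal N$. The *entropy* of the prior is $H(\mu)=\sum_x\mu(x)\log_2\frac1{\mu(x)}$, and its *doubling constant* is the least $c$ such that

$$\mu(B_x(2r))\le c\,\mu(B_x(r))\qquad\text{for all }x\in\mathcal N,\ r\ge0. \tag{1}$$

Taking $x$ to be the lighter object of a closest pair, and $r$ half their distance, shows that $c\ge2$. The result we reprove is the following.

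**Theorem 1** (Karbasi *et al.*, 2012a, Theorem 2). *RankNetSearch identifies the target with at most $4c^6(1+H(\mu))$ queries in expectation, and selects each query in time $O\big(n(\log n+c^6)\log c\big)$.*

Theorem 2 below attains better guarantees, under the same assumptions, with a simpler algorithm. Theorem 3 implies Theorem 1 exactly as stated.

[^1]: Deletion changes neither $c$ nor $H(\mu)$. The original paper requires (1) only on the support of $\mu$, but applies it at arbitrary net points, so it makes this assumption tacitly. RankNetSearch needs it: if all the mass sits at the centre of a star with unit edges, then $c=1$ and $H(\mu)=0$, yet every rank net of $\mathcal N$ contains all $n$ objects.

## 4. A Simple Adaptive Algorithm

When two far-apart candidates are compared, the answer rules out a ball around the loser, and by (1) this ball is heavy. Its mass may, however, lie mostly on objects that were ruled out earlier, so the version space itself may lose little. We therefore measure progress on a slightly larger set, which contains the whole ball.

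### 4.1. Halos

**Definition 1.** *The* halo *of a nonempty set $V\subseteq\mathcal N$ is*

$$\widehat V=\bigcup_{z\in V}B_z\big(\operatorname{diam}(V)/10\big).$$

Clearly $V\subseteq\widehat V$, and $W\subseteq V$ implies $\widehat W\subseteq\widehat V$. Halos occur only in the analysis and are never computed. We need one fact about them, which Appendix A establishes.

**Lemma 1.** *Let $|V|\ge2$, let $x\in V$, and let $y$ be an object of $V$ farthest from $x$. For either answer $a\in\{-1,+1\}$, the set $W=\{z\in V:\mathcal O_z(x,y)=a\}$ satisfies*

$$\mu(\widehat W)\le(1-c^{-4})\,\mu(\widehat V).$$

### 4.2. Algorithm and Data Structure

Algorithm 1 repeats the query of Lemma 1 until one candidate is left.

> **Algorithm 1** FarPairSearch($\mathcal O_t$)
>
> 1. Set $V\leftarrow\mathcal N$.
> 2. While $|V|\ge2$:
>    - pick any $x\in V$, and an object $y\in V$ farthest from $x$;
>    - query $a\leftarrow\mathcal O_t(x,y)$;
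>    - set $V\leftarrow\{z\in V:\mathcal O_z(x,y)=a\}$.
> 3. Return the object in $V$.

**Theorem 2.** *FarPairSearch identifies every target $t$ with at most $c^4\ln\frac1{\mu(t)}$ queries, and hence with at most $c^4H(\mu)$ queries in expectation. It selects each query in time $O(n)$.*

Appendix B derives this by iterating Lemma 1. The algorithm never reads $\mu$, so the same strategy meets the bound for all positive priors at once, each with its own doubling constant.

As with rank nets, precomputation brings the time per query down to $O(1)$. Once the arbitrary choices are fixed, the possible runs form a binary tree. Every query splits $V$ into two nonempty parts, so the tree has $n$ leaves and $n-1$ internal nodes. It suffices to store one pair $(x,y)$ per internal node and one object per leaf.

## 5. Rank Nets Revisited

We now turn to the original algorithm. The definitions in this section are those of Karbasi *et al.* (2012a).

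### 5.1. Rank Nets

Fix a ball $E=B_x(R)$ and a number $\rho\in(0,1)$. For $y\in E$, let $d_y$ be the least $r\ge0$ with $\mu(B_y(r))\ge\rho\mu(E)$.

**Definition 2.** *A $\rho$-rank net of $E$ is a set $\mathcal R\subseteq E$, maximal under inclusion, whose distinct members satisfy*

$$d(y,y')>\min\{d_y,d_{y'}\}. \tag{2}$$

The *cell* $V_y$ of $y\in\mathcal R$ consists of the objects of $E$ for which $y$ is a nearest member of $\mathcal R$. Its radius is $r_y=\max_{z\in V_y}d(y,z)$.

**Lemma 2.** *Every $\rho$-rank net has $|\mathcal R|\le c^3/\rho$. Moreover, $\mu(B_y(r_y))<c^2\rho\mu(E)$ for every $y\in\mathcal R$ with $r_y>0$.*

The first estimate is Lemma 2 of the original paper, and the second sharpens its Lemma 3 from $c^3$ to $c^2$. Appendix C proves both without case distinctions. For the first we pack the same balls as the original proof. For the second we apply (1) at the farthest object of the cell, instead of at a net point.

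### 5.2. The Original Algorithm

> **Algorithm 2** RankNetSearch($\mathcal O_t$)
>
> 1. Set $E\leftarrow\mathcal N$, viewed as a ball around any object.
> 2. While $|E|\ge2$:
>    - for $\rho=\frac12,\frac14,\dots$, build a $\rho$-rank net $\mathcal R$ of $E$, and accept the first in which every non-singleton ball $B_y(r_y)$ has mass at most $\mu(E)/2$;
>    - find a member $y^*$ of $\mathcal R$ nearest to $t$, using $|\mathcal R|-1$ queries;
>    - set $E\leftarrow B_{y^*}(r_{y^*})$.
> 3. Return the object in $E$.

**Theorem 3.** *RankNetSearch identifies the target with at most $4c^5(1+H(\mu))$ queries in expectation, and selects each query in time $O\big(n(\log n+c^5)\log c\big)$.*

Appendix D deduces this from Lemma 2 by the halving argument of the original paper. Since $c^5\le c^6$, Theorem 1 follows.

## 6. Conclusion

The entropy bound for search through comparisons follows from one fact: comparing two far-apart candidates removes a heavy ball from the halo of the version space. Neither nets nor a doubling condition on subsets are needed. We have considered only a truthful oracle, and have chosen constants for brevity. Determining the best exponent of $c$ is a natural next question.

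## A. Proof of Lemma 1

Let $D=\operatorname{diam}(V)>0$. Since $V\subseteq B_x(d(x,y))$, we have $d(x,y)\ge D/2$. Let $\ell$ be the loser of the comparison, namely $y$ if $a=+1$ and $x$ if $a=-1$. The set $W$ contains the winner, and every $z\in W$ satisfies

$$D/2\le d(x,z)+d(y,z)\le2\,d(\ell,z).$$

Thus $d(\ell,z)\ge D/4>D/10+D/10$. As $\operatorname{diam}(W)\le D$, the ball $A=B_\ell(D/10)$ is disjoint from $\widehat W$. Both sets lie in $\widehat V$, so

$$\mu(\widehat W)\le\mu(\widehat V)-\mu(A).$$

Finally, $\widehat V\subseteq B_\ell(D+D/10)\subseteq B_\ell(2^4D/10)$, so four applications of (1) give $\mu(A)\ge c^{-4}\mu(\widehat V)$. □

## B. Proof of Theorem 2

The target always remains in $V$. After $T$ queries, Lemma 1 therefore gives

$$\mu(t)\le\mu(\widehat V)\le(1-c^{-4})^T\le e^{-T/c^4}.$$

Hence $T\le c^4\ln\frac1{\mu(t)}$, and the algorithm stops with $V=\{t\}$ within that many queries. Averaging over $t$ gives at most $(\ln2)\,c^4H(\mu)$ queries. Each iteration scans $V$ once to find $y$ and once to discard candidates, with $O(1)$ rank lookups per object. □

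## C. Proof of Lemma 2

Take distinct $y,y'\in\mathcal R$ at distance $s$, named so that $d_{y'}\le d_y$. By (2), $d_{y'}<s$. Hence $B_y(2s)\supseteq B_{y'}(d_{y'})$, which gives $d_y\le2s$. It follows that $d_y/4+d_{y'}/4<s$, so the balls $B_y(d_y/4)$, $y\in\mathcal R$, are pairwise disjoint. By (1), each has mass at least $c^{-2}\rho\mu(E)$. Also $d_y\le2R$ for every $y\in E$, because $B_y(2R)\supseteq E$. All these balls thus lie in $B_x(2R)$, whose mass is at most $c\mu(E)$. Therefore $|\mathcal R|\le c^3/\rho$.

Now let $r_y>0$, and take $z\in V_y$ with $d(y,z)=r_y$. The distance from $z$ to $\mathcal R$ is $r_y$, so $z\notin\mathcal R$. By maximality, some member of $\mathcal R$ is within distance $d_z$ of $z$. Hence $r_y/2<r_y\le d_z$, and (1) and the definition of $d_z$ give

$$\mu(B_y(r_y))\le\mu(B_z(2r_y))\le c^2\mu(B_z(r_y/2))<c^2\rho\mu(E).\qquad\square$$

## D. Proof of Theorem 3

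By Lemma 2, any $\rho\le1/(2c^2)$ is accepted. Every value tried is either $1/2$ or half of a rejected value, and so exceeds $1/(4c^2)$. Each iteration of the while loop thus builds $O(\log c)$ nets, each of size less than $4c^5$.

If $t\in E$, then $t\in V_{y^*}\subseteq B_{y^*}(r_{y^*})$, so the target never leaves $E$. Each iteration either ends the search or at least halves $\mu(E)$. If the $i$-th iteration takes place, it therefore starts with $\mu(t)\le\mu(E)\le2^{1-i}$. Hence the search returns $t$ after at most $1+\log_2\frac1{\mu(t)}$ iterations, each with fewer than $4c^5$ queries. Averaging over $t$ gives the query bound.

For the running time, note that a ball around $y$ is a prefix of the table of $y$. Binary search on cumulative masses finds all the prefixes $B_y(d_y)$ in time $O(n\log n)$. Condition (2) says that $y'\notin B_y(d_y)$ or $y\notin B_{y'}(d_{y'})$, which takes $O(1)$ rank lookups to test. Scanning $E$ and keeping each object compatible with those already kept thus builds a net in time $O(n|\mathcal R|)$. Within the same time we find the nearest net members of every object, then the farthest object of every cell, and so every prefix $B_y(r_y)$ with its mass. Summing over the nets, a whole iteration costs $O\big(n(\log n+c^5)\log c\big)$. □
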